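# Short Proofs of the Covert Control Dichotomy for AR(1) Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice wants to control a scalar AR(1) system, and Willie, who sees its output without noise, wants to know whether she does. Amihood and Cohen established a dichotomy. For an unstable system with non-constant i.i.d. noise, any controller that keeps a moment of the state below a known bound can be detected. For a stable Gaussian system in steady state, Alice can hide a small gain change over a bounded window. If the gain is small, she can also hide one reset whose time is independent of the trajectory.

We prove these results, and the two accompanying detection theorems, in a few lines each. The proofs use no matrices, fourth moments or anti-concentration theorems, only the inequalities of Markov and Pinsker. Two points in the original statements need correction: the Gaussian observation time, and the meaning of the reset time. We give a counterexample for each.

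## I. Introduction

Feedback changes the statistics of the system it acts on, so an observer may discover a controller without seeing the control signal. Amihood and Cohen [1] asked when this can be avoided in a first-order linear system. Their main result is that an unstable system cannot be stabilized covertly, whereas a stable one admits certain covert changes.

Much of their analysis treats the observed trajectory as one Gaussian vector, and computes the inverse and determinant of its covariance matrix. Here we work with one transition, or one block of transitions, at a time.

### A. Main Contribution

The dichotomy consists of Theorems 1, 3 and 4 of [1], and Theorems 2 and 5 complement it. We prove all five under the same numbers, using no lemma of [1].

- **Unstable systems (Theorem 1).** For general noise, [1] concludes that the uncontrolled state is rarely small because its rescaled version has nonzero variance. This does not exclude an atom at zero, so an anti-concentration argument is missing. We remove the need for one by changing the test. Willie takes several widely spaced samples, and the false alarm probability is bounded by a product.
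- **Stable Gaussian systems (Theorems 3 and 4).** Each proof is one expectation of a scalar log-likelihood ratio. This replaces the covariance formula, the multivariate divergence formula, the tridiagonal inverse, the trace computation and the LU factorization in [1].
- **The one-bit controller (Theorem 2).** A correlation test replaces the energy test and its fourth-moment expansion. Its sample bound is never worse.

For Theorem 5 we keep the test of [1] and only omit its derivation.

Two statements cannot be proved literally as printed. First, the Gaussian time in Theorem 1 must satisfy $a^{2n}\ge 1+R^2$, with $R$ defined in (3), where [1] prints $a^{2n}\ge R^2$. The printed condition can fail, although we show that it suffices when $a^{2n}\ge3$. Second, Theorem 4 holds for a reset time independent of the trajectory, which gives the law used in the proof in [1]. It is false for a general threshold-crossing time.

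All comparisons refer to the arXiv text of [1]. The journal version was not available for comparison.

### B. Related Work

*1) Covert communication.* Bounding the sum of Willie's error probabilities through relative entropy is the method of Bash, Goeckel and Towsley [2], which [1] also follows.

*2) Control.* The one-bit controller is due to Kostina, Peres, Ranade and Sellke [3]. Covert control was later studied for finite Markov decision processes [4], [5]. Those papers do not reprove the AR(1) theorems.

*3) Cyber-physical systems.* Bai, Pasqualetti and Gupta [6] measure stealth by the divergence of the innovation sequence. Splitting a divergence over transitions is the usual chain rule [7], used for covert control in [5]. Our proofs of Theorems 3 and 4 apply this known idea, and the divergence values they produce already appear in [1].

*4) Probabilistic tools.* The divergence of explosive autoregressions is classical; see [8] for the random-coefficient case. The standard tools for the missing step in Theorem 1 are Lévy's theorem on atoms of random series [9] and the Kolmogorov–Rogozin inequality [10]. We need neither. Our product bound adapts the textbook block argument for exit times [11, §10.11]. The test in Theorem 2 is the classical correlator [12].

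## II. Problem Formulation

Willie knows the gain $a$ and the noise law, and tests

$$
\mathcal H_0:\ X_k=aX_{k-1}+Z_k
\qquad\text{against}\qquad
\mathcal H_1:\ X_k=aX_{k-1}+Z_k-U_k .
$$

The $Z_k$ are i.i.d. and independent of $X_0$, and $U_k$ is Alice's control. His test may be randomized. Its false alarm and missed detection probabilities are $\alpha$ and $\beta$.

**Definition 1.** Alice achieves *$\varepsilon$-covertness* if every test has $\alpha+\beta\ge1-\varepsilon$. Willie achieves *$(1-\delta)$-detection* if some test has $\alpha+\beta\le\delta$.

We take $0<\delta<1$, since larger values are attained without any observation.

**Definition 2.** For noise bounded by $B$, the *one-bit controller* in steady state is

$$U_k=\frac{aB}{2-a}\operatorname{sgn}(X_{k-1}),\qquad \operatorname{sgn}(0)=1 .$$

**Definition 3.** For a stable Gaussian system, a *reset at time $\tau$* sets $X_{\tau+1}=a\tilde X+Z_{\tau+1}$. Here $\tilde X$ has the stationary law and is independent of the initial state, the noise and $\tau$. No control is applied at other times.

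### A. Notations

We write $\mathbb P_i$ and $\mathbb E_i$ under $\mathcal H_i$, and $p_i$ for the density of the observations. Logarithms are natural. The function $Q$ is the standard normal tail, and $g_v$ is the $\mathcal N(0,v)$ density. Set

$$q=Q^{-1}\!\left(\frac{2-\delta}{4}\right),\qquad\text{so that}\qquad 1-2Q(q)=\frac\delta2 .$$

### B. Preliminaries

Let $D=\mathbb E_0\log(p_0/p_1)$. Pinsker's inequality [7, Lemma 11.6.1] states that the total variation distance $\frac12\int|p_0-p_1|$ is at most $\sqrt{D/2}$. Every test has $1-\alpha-\beta\le\frac12\int|p_0-p_1|$. Hence

$$2D\le4\varepsilon^2\quad\Longrightarrow\quad\text{Alice achieves $\varepsilon$-covertness.}\tag{1}$$

For stable Gaussian systems we rescale so that $Z_k\sim\mathcal N(0,1)$. The stationary variance is then $v_a=1/(1-a^2)$. In steady state, $(X_1,\dots,X_n)$ has density

$$p_0(x)=g_{v_a}(x_1)\prod_{k=2}^n g_1(x_k-ax_{k-1}).\tag{2}$$

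## III. Main Results

We begin with the negative result that covers every controller.

**Theorem 1.** *Let $|a|>1$, and let the noise be not almost surely constant. Suppose that $\mathbb E_1|X_k|^\gamma\le c$ for all $k\ge1$, where $\gamma,c>0$ are known to Willie. Then he achieves $(1-\delta)$-detection for every $\delta$.*

*If $Z_k\sim\mathcal N(0,\sigma^2)$ and $M\ge(2c/\delta)^{1/\gamma}$, the single sample $X_n$ suffices whenever*

$$a^{2n}\ge1+R^2,\qquad R=\frac{M\sqrt{a^2-1}}{\sigma q}.\tag{3}$$

*Proof.* Willie samples $X_L,X_{2L},\dots,X_{mL}$, and declares $\mathcal H_1$ if all of them lie in $[-M,M]$. By the union bound and Markov's inequality,

$$\beta\le mc/M^\gamma .$$

Since the noise is not constant, there are $u<w$ with $\mathbb P(Z_1\le u)>0$ and $\mathbb P(Z_1\ge w)>0$. An interval shorter than $w-u$ misses one of these two half-lines. Its probability is therefore at most

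$$\theta=\max\{\mathbb P(Z_1>u),\ \mathbb P(Z_1<w)\}<1 .$$

Choose $m\ge1$ with $\theta^m\le\delta/2$, then $M$ with $mc/M^\gamma\le\delta/2$, then $L$ with $2M/|a|^{L-1}<w-u$. Under $\mathcal H_0$,

$$X_{k+L}=a^LX_k+a^{L-1}Z_{k+1}+\dots+Z_{k+L}.$$

Once everything on the right except $Z_{k+1}$ is fixed, the event $|X_{k+L}|\le M$ confines $Z_{k+1}$ to an interval shorter than $w-u$. Thus

$$\mathbb P_0\big(|X_{k+L}|\le M\ \big|\ X_0,\dots,X_k\big)\le\theta .\tag{4}$$

Multiplying over the $m$ samples gives $\alpha\le\theta^m$, so $\alpha+\beta\le\delta$.

For Gaussian noise take $m=1$ and $L=n$, so that $\beta\le\delta/2$. Under $\mathcal H_0$ and given $X_0$, the sample is normal with variance $s_n^2=\sigma^2(a^{2n}-1)/(a^2-1)$. Condition (3) says that $M/s_n\le q$. A normal law gives $[-M,M]$ the most mass when it is centered, so $\alpha\le1-2Q(M/s_n)\le\delta/2$. ∎

The noise needs no moments, density or symmetry. It must be non-constant, as [1] implicitly assumes: with zero noise and $X_0=0$, the system stays at rest without any control.

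Appendix A shows that one sample also suffices for general noise. Appendix B treats the printed form of (3).

### A. Negative result under a minimal-information controller

The next theorem covers any known controller whose magnitude is bounded away from zero.

**Theorem 2.** *Let the noise have mean zero and finite variance $\sigma^2>0$. Let $U_k=f_k(X_{k-1})$, where Willie knows the functions $f_k$ and $f_k^2\ge E_U>0$ everywhere. Then he achieves $(1-\delta)$-detection from $K$ consecutive transitions whenever*

$$K\ge\frac{8\sigma^2}{\delta E_U}.$$

*Proof.* Put $S_k=\operatorname{sgn}f_k(X_{k-1})$ and, summing over the observed transitions,

$$T=\frac1K\sum_kS_k(X_k-aX_{k-1}),\qquad N=\frac1K\sum_kS_kZ_k .$$

Then $T=N$ under $\mathcal H_0$, and $T\le N-\sqrt{E_U}$ under $\mathcal H_1$. Willie declares $\mathcal H_1$ if $T\le-\sqrt{E_U}/2$, so either error forces $|N|\ge\sqrt{E_U}/2$.

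Each $Z_k$ is centered and independent of the past, which determines $S_k$. The terms $S_kZ_k$ are therefore orthogonal, and $\mathbb E_iN^2=\sigma^2/K$ for $i=0,1$. Markov's inequality gives $\alpha,\beta\le4\sigma^2/(KE_U)\le\delta/2$. ∎

For the one-bit controller with $0<|a|<1$, we have $E_U=(aB/(2-a))^2$. With $V=\operatorname{Var}(Z_1^2)$, the number of transitions used in [1] is

$$K_0=\frac{2}{\delta E_U^2}\Big(\sqrt{V+4E_U\sigma^2}+\sqrt V\Big)^2\ \ge\ \frac{8\sigma^2}{\delta E_U}.$$

So Theorem 2 contains the original statement.

### B. Results under a maximal-information controller

Alice now sees the real-valued state of a stable Gaussian system, and Willie observes $X_1,\dots,X_n$. Her first goal is to replace the gain $a$ by $b$, using $U_k=(a-b)X_{k-1}$. As in [1], the process is in steady state under each hypothesis.

**Theorem 3.** *Let $|a|<|b|<1$. This gain change is $\varepsilon$-covert if*

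$$n<\frac{2b}{b-a}\qquad\text{and}\qquad|b|<\sqrt{1-(1-a^2)e^{-4\varepsilon^2}} .$$

*Proof.* The density $p_1$ is (2) with $b$ in place of $a$. Under $\mathcal H_0$, therefore,

$$2\log\frac{p_0}{p_1}=\log\frac{v_b}{v_a}+(a^2-b^2)X_1^2+\sum_{k=2}^n\Big[\big(Z_k-(b-a)X_{k-1}\big)^2-Z_k^2\Big].$$

Since $\mathbb E_0X_k^2=v_a$ and $\mathbb E_0Z_kX_{k-1}=0$,

$$2D=\log\frac{v_b}{v_a}+v_a\big[a^2-b^2+(n-1)(b-a)^2\big]
=\log\frac{1-a^2}{1-b^2}+v_a(b-a)^2\Big(n-\frac{2b}{b-a}\Big).$$

The last term is negative by the first hypothesis. The logarithm is below $4\varepsilon^2$ by the second. Apply (1). ∎

Her second goal is to erase the memory of the system once.

**Theorem 4.** *Let a Gaussian system with $|a|<1$ be in steady state. Alice resets it at a time $\tau\in\{1,\dots,n-1\}$ that is deterministic, or random and independent of the initial state and the noise. If*

$$|a|\le\sqrt{1-e^{-4\varepsilon^2}},$$

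*then she achieves $\varepsilon$-covertness, even if Willie is told $\tau$.*

*Proof.* Fix $\tau$. The reset makes $X_{\tau+1}$ an $\mathcal N(0,v_a)$ variable independent of the past. It thus changes one factor of (2), from $g_1(x_{\tau+1}-ax_\tau)$ to $g_{v_a}(x_{\tau+1})$. Under $\mathcal H_0$,

$$2\log\frac{p_0}{p_1}=\log v_a+\frac{X_{\tau+1}^2}{v_a}-Z_{\tau+1}^2 .\tag{5}$$

The last two terms both have mean one, so $2D=\log v_a\le4\varepsilon^2$. By (1), $\alpha+\beta\ge1-\varepsilon$ for each value of $\tau$. Average over $\tau$. ∎

The conditional law used here is the one stated in Fact 1 of [1]. Appendix C shows what changes when $\tau$ depends on the trajectory.

Finally, a reset at a known time is visible when $|a|$ is close to one.

**Theorem 5.** *In the setting of Theorem 4, without its bound on $|a|$, suppose that Willie knows $\tau$. Put $t=Q^{-1}(\delta/4)$. He achieves $(1-\delta)$-detection if*

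$$|a|\ge\sqrt{\frac{t^2-q^2}{t^2+q^2}} .$$

*Proof.* The variable $Y=X_{\tau+1}-aX_\tau$ is centered normal. Its variance is $1$ under $\mathcal H_0$, and $s^2=(1+a^2)/(1-a^2)$ under $\mathcal H_1$. The hypothesis says that $t/s\le q$. Declaring $\mathcal H_1$ when $|Y|>t$ gives $\alpha=2Q(t)=\delta/2$ and $\beta=1-2Q(t/s)\le\delta/2$. ∎

## Appendix

None of the proofs above depends on this appendix. It settles the remaining points of comparison with [1].

### A. One sample suffices for general noise

Under the assumptions of Theorem 1, we show that $\mathbb P_0(|X_n|\le M)\to0$ for every $M$. The single-sample test of [1], with $M\ge(2c/\delta)^{1/\gamma}$, therefore succeeds for all large $n$.

Let $p=\sup_M\limsup_n\mathbb P_0(|X_n|\le M)$. Fix $M$, and take $L$ so that (4) holds. Write $X_{n+L}=a^LX_n+W$, where the law of $W$ does not depend on $n$. If $|X_{n+L}|\le M$, then $|W|>r$ or $|X_n|\le M+r$, for any $r>0$. By (4),

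$$\mathbb P_0(|X_{n+L}|\le M)\le\mathbb P_0(|W|>r)+\theta\,\mathbb P_0(|X_n|\le M+r).$$

Let $n\to\infty$, then $r\to\infty$, and take the supremum over $M$. This gives $p\le\theta p$, so $p=0$. ∎

### B. The printed Gaussian observation time

The condition printed in [1] is $n\ge\log R/\log|a|$, that is, $a^{2n}\ge R^2$. The calculation in its proof actually leads to (3).

*The printed condition can fail.* Take $a=1.01$, $\sigma=1$, $X_0=0$ and $U_k=aX_{k-1}$. Then $X_k=Z_k$ under $\mathcal H_1$, so we may take $\gamma=2$ and $c=1$. For $\delta=1/2$ and $M=2$ we get $q>0.31$ and $R<1$, so $n=1$ is allowed. But $X_1=Z_1$ under both hypotheses, and every test based on it has $\alpha+\beta=1$.

*It suffices when also $a^{2n}\ge3$.* In particular, it is correct whenever $R\ge\sqrt3$, and hence for all small $\delta$.

The two conditions give $s_n^2\ge\frac23M^2/q^2$. As a function of $\delta\in[0,1]$, the number $q$ is convex, vanishes at $0$, and is below $0.675$ at $1$. Thus $q\le0.675\,\delta$, and the density of $X_n$ under $\mathcal H_0$ is at most

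$$\frac1{s_n\sqrt{2\pi}}\le\frac{\delta}{3M}.$$

Put $\lambda=(\gamma+1)^{1/(\gamma+1)}\le e^{1/e}<3/2$. Let Willie declare $\mathcal H_1$ with probability $\max\{0,\,1-|X_n/(\lambda M)|^\gamma\}$. Then

$$\beta\le\frac{c}{(\lambda M)^\gamma}\le\frac\delta2\cdot\frac{\lambda}{\gamma+1},
\qquad
\alpha\le\frac{\delta}{3M}\cdot\frac{2\lambda M\gamma}{\gamma+1}.$$

Hence $\alpha+\beta\le2\lambda\delta/3<\delta$. ∎

### C. Reset times that depend on the trajectory

Let $\tau\in\{1,\dots,n-1\}$ be a stopping time of the observations. Identity (5) still holds, and under $\mathcal H_0$ the variable $Z_{\tau+1}$ is standard normal and independent of $X_\tau$. Taking expectations gives

$$2D=\log v_a+a^2\Big(\frac{\mathbb E_0X_\tau^2}{v_a}-1\Big).$$

Theorem 4 therefore extends to every such time with $\mathbb E_0X_\tau^2\le v_a$.

It does not extend to all threshold controllers. Fix $0<|a|<1$. Let $\tau$ be the first time at which $|X_k|\ge d$, or $n-1$ if there is no earlier crossing. Willie can read $\tau$ from the output, and he declares $\mathcal H_1$ if $|X_{\tau+1}|\le|a|d/2$.

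Each step crosses the threshold with conditional probability at least $2Q(d)$. The probability $\eta$ of no crossing by time $n-1$ thus tends to zero as $n\to\infty$. After a crossing, a false alarm requires $|Z_{\tau+1}|\ge|a|d/2$. Under $\mathcal H_1$, we have $X_{\tau+1}\sim\mathcal N(0,v_a)$. Consequently,

$$\alpha+\beta\le\eta+2Q\Big(\frac{|a|d}{2}\Big)+2Q\Big(\frac{|a|d}{2\sqrt{v_a}}\Big).$$

Taking $d$ large and then $n$ large makes this arbitrarily small, however small $|a|$ is. ∎
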